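# On a short proof of the Frank–Vuik bound for deflation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let a symmetric positive definite matrix be split into two symmetric positive semidefinite parts, the first of which has the deflation subspace as its null space. Frank and Vuik (2000) bounded the eigenvalues and the effective condition number of the deflated matrix in terms of this splitting. We show that their result, with or without a symmetric positive definite preconditioner, is Bessel's inequality for the second part, followed by the monotonicity of eigenvalues. No lemma about the deflation projection is needed, and both classical facts are proved in the text.

*Mathematics Subject Classification:* 65F08, 65F10, 15A42

*Keywords and Phrases:* deflation, effective condition number, Bessel's inequality, conjugate gradients

## 1. Background: deflation and the effective condition number

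A few small eigenvalues can make the conjugate gradient method slow on a system $Ax=b$ with $A\in\mathbb{R}^{n\times n}$ symmetric positive definite. Deflation, due to Nicolaides [11] and Dostál [4], treats a chosen subspace directly and iterates only on what remains. Given $Z\in\mathbb{R}^{n\times m}$ of rank $m<n$, with column space $\operatorname{span}\{Z\}$, one forms

$$P=I-AZ(Z^TAZ)^{-1}Z^T \tag{1.1}$$

and iterates on $PA\tilde x=Pb$. This system is singular but consistent, and its zero eigenvalues play no part in the convergence [8]. We number the eigenvalues of a symmetric matrix as $\lambda_1\le\dots\le\lambda_n$. For a positive semidefinite matrix $S$ of corank $m$, the quantity of interest is the *effective condition number*

$$\kappa_{\rm eff}(S)=\frac{\lambda_n(S)}{\lambda_{m+1}(S)}.$$

For symmetric $S$ and $T$ we write $S\preceq T$ if $x^TSx\le x^TTx$ for all $x$.

The main result of Frank and Vuik ([5], Lemma 2.3; see also the journal version [6]) bounds the spectrum of $PA$ by means of a semidefinite splitting $A=A^*+C$ in which $A^*$ has null space $\operatorname{span}\{Z\}$. The star is a label, not an adjoint. The proof in [5] combines Weyl's inequalities with two lemmas on projections. The first says that $PC$ is positive semidefinite if it is symmetric, and controls the lower end of the spectrum. The second asserts $\|P\|_2=1$ and is used for the upper end. This second lemma is false in general.

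**Example.** For real $t$, take

$$A^*=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&t\\t&t^2\end{bmatrix},\quad Z=\begin{bmatrix}1\\0\end{bmatrix},\quad\text{so that}\quad P=\begin{bmatrix}0&0\\-t&1\end{bmatrix}.$$

All the hypotheses hold, but $\|P\|_2=\sqrt{1+t^2}$.

The theorem is unaffected, since the faulty lemma can be replaced by the observation that $PA\preceq A$. This observation is standard; see Kahl and Rittich ([9], proof of Theorem 3.4) or Voet et al. [12]. To our recollection it is also the argument used in [6]. Another route passes through the shorted operator of Krein [10], Anderson [1], and Anderson and Trapp [2]. This is the largest positive semidefinite $X\preceq A$ with $XZ=0$, and identifying it with $PA$ gives $A^*\preceq PA\preceq A$. Kahl and Rittich [9] also characterize the smallest nonzero eigenvalue of $PA$ by a weak approximation property.

Thus the inequalities proved below are known. What this note offers is a more direct derivation, which we have not seen elsewhere: *deflation vectors that are orthonormal for $A$ are also orthonormal for $C$, and the term which deflation subtracts from $A$ is exactly their Bessel sum for $C$.*

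## 2. A proof of the condition number bound

To keep the argument self-contained, we first recall Weyl's monotonicity principle (cf. [7], Section 8.1) with its classical proof.

**Lemma 2.1** *If $S,T\in\mathbb{R}^{n\times n}$ are symmetric and $S\preceq T$, then $\lambda_i(S)\le\lambda_i(T)$ for all $i$.*

**Proof.** Choose orthonormal eigenbases of $S$ and $T$. Eigenvectors $i,\dots,n$ of $S$ and eigenvectors $1,\dots,i$ of $T$ span two subspaces whose dimensions add up to $n+1$. These share a unit vector $x$, and $\lambda_i(S)\le x^TSx\le x^TTx\le\lambda_i(T)$. □

We can now prove the bound of Frank and Vuik.

**Theorem 2.2** *Let $A$ be symmetric positive definite, let $Z$ have rank $m<n$, and define $P$ by (1.1). Suppose $A=A^*+C$, where $A^*$ and $C$ are symmetric positive semidefinite and $A^*$ has null space $\mathcal N(A^*)=\operatorname{span}\{Z\}$. Then, for $i=1,\dots,n$,*

$$\lambda_i(A^*)\le\lambda_i(PA)\le\lambda_i(A^*)+\lambda_{\max}(PC), \tag{2.1}$$

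*and*

$$\kappa_{\rm eff}(PA)\le\frac{\lambda_n(A)}{\lambda_{m+1}(A^*)}. \tag{2.2}$$

**Proof.** Replacing $Z$ by $ZG$ with $G$ invertible does not change $P$, so we may assume $Z^TAZ=I$. Since $AZ=CZ$, we then have

$$Z^TCZ=I,\qquad P=I-CZZ^T,\qquad PA=A-CZZ^TC=A^*+PC.$$

For any $x$, put $y=Z^TCx$. Then

$$x^TCx-y^Ty=(x-Zy)^TC(x-Zy)\ge0. \tag{2.3}$$

This is Bessel's inequality. It places the subtracted term $CZZ^TC$, whose quadratic form is $y^Ty$, between $0$ and $C$. Hence

$$A^*\preceq PA=A^*+PC\preceq A. \tag{2.4}$$

As $PC\preceq\lambda_{\max}(PC)I$, Lemma 2.1 turns (2.4) into (2.1) and $\lambda_n(PA)\le\lambda_n(A)$. Finally, $PA$ annihilates the $m$ columns of $Z$, while $\lambda_{m+1}(PA)\ge\lambda_{m+1}(A^*)>0$. So its corank is $m$, and (2.2) follows. □

The preconditioned bound ([5], Lemma 2.4) follows without constructing a second projection.

**Corollary 2.3** *Under the hypotheses of Theorem 2.2, let $K=LL^T$ be a symmetric positive definite preconditioner with Cholesky factor $L$. Then, for all $i$,*

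$$\lambda_i(L^{-1}A^*L^{-T})\le\lambda_i(L^{-1}PAL^{-T})\le\lambda_i(L^{-1}A^*L^{-T})+\lambda_{\max}(L^{-1}PCL^{-T}),$$

*and*

$$\kappa_{\rm eff}(L^{-1}PAL^{-T})\le\frac{\lambda_n(L^{-1}AL^{-T})}{\lambda_{m+1}(L^{-1}A^*L^{-T})}.$$

**Proof.** The map $S\mapsto L^{-1}SL^{-T}$ preserves sums, coranks and the order $\preceq$. Apply it to (2.4) and use Lemma 2.1 as before. □

**Remark.** The earlier proofs are already short, so the saving amounts to a few steps.

- The repaired proof of [5] shows that $PA^*=A^*$ and deduces that $PC$ is symmetric. It then uses $P^2=P$ in a lemma to obtain $PC=PCP^T\succeq0$, and needs a separate argument for the largest eigenvalue. Above, the idempotence of $P$ is never invoked, symmetry is visible in the formula for $PA$, and both ends of the spectrum come from one Bessel sum.
- The route through the shorted operator requires an extremal characterization, such as $x^TPAx=\min_y(x-Zy)^TA(x-Zy)$. Above, no extremal problem has to be posed or solved.

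The square in (2.3) is the usual one from the proof of Bessel's inequality. It equals the form $x^TPCP^Tx$ of [5], and a similar square for $A$ proves the minimum formula. The simplification comes from writing the deflation in terms of $C$ at the outset, after which the required estimate is a textbook inequality.

## 3. Additional considerations

The proof is now complete. In this section we show that the theorem implies both of the classical facts we used, and we determine when its lower bounds are all attained.

### 3.1 The theorem contains both ingredients

*Monotonicity.* Let $S\preceq T$. After adding a multiple of $I$ to both, we may suppose that $S$ is positive definite. Take $A^*=\operatorname{diag}(0,S)$ and $C=\operatorname{diag}(1,T-S)$, and let $Z$ be the first unit vector. Then $PA=\operatorname{diag}(0,T)$, and the lower bound in (2.1) is Lemma 2.1.

*Bessel's inequality.* Let $C$ be symmetric positive semidefinite, with $Z^TCZ=I$ and $m<n$. Take $A^*=\epsilon Q$, where $\epsilon>0$ and $Q$ is the orthogonal projection onto $\operatorname{span}\{Z\}^\perp$. Then $A=\epsilon Q+C$ is positive definite, because $x^TAx=0$ forces $x=Zy$ with $y^Ty=0$. The case $i=1$ of (2.1) gives $\epsilon Q+C-CZZ^TC\succeq0$. Letting $\epsilon\to0$ yields $CZZ^TC\preceq C$.

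Any proof of Theorem 2.2 therefore establishes both facts, and the proof in Section 2 uses nothing deeper than these two.

### 3.2 The case of equality

Equality in Bessel's inequality tells us when deflation removes all of $C$. The rank formula below is a semidefinite instance of Wedderburn's rank reduction; see [3].

**Lemma 3.1** *Under the hypotheses of Theorem 2.2, $\operatorname{rank}(PC)=\operatorname{rank}(C)-m$. The lower bounds in (2.1) are all equalities if and only if $\operatorname{rank}(C)=m$, and in that case $PA=A^*$.*

**Proof.** Normalize $Z$ as before, so that the left side of (2.3) is $x^TPCx$. If $PCx=0$, then $C(x-Zy)=0$, and so $x\in\mathcal N(C)+\operatorname{span}\{Z\}$. Conversely, $PC=C-CZZ^TC$ annihilates both of these subspaces. Their sum is direct since $Z^TCZ=I$, which proves the rank formula.

The nonnegative differences $\lambda_i(PA)-\lambda_i(A^*)$ add up to the trace of the positive semidefinite matrix $PC$. Hence they all vanish exactly when $PC=0$. □

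**Example.** Consider one-dimensional diffusion with a Neumann condition on the left and a Dirichlet condition on the right, as in Section 4.2 of [5]. The three-point discretization has the quadratic form

$$x^TAx=\sum_{k=1}^n\alpha_k(x_k-x_{k+1})^2,\qquad x_{n+1}=0,\quad\alpha_k>0.$$

Divide the indices into $m<n$ consecutive subdomains ending at $k_1<\dots<k_m=n$, and let the columns of $Z$ be their indicator vectors. Assign the terms $k=k_1,\dots,k_m$ to $C$ and the others to $A^*$. Then $\mathcal N(A^*)=\operatorname{span}\{Z\}$ and $\operatorname{rank}(C)\le m$, so the rank formula gives $PA=A^*$. For this problem, whatever the coefficients $\alpha_k$, the deflated matrix is exactly the direct sum of the subdomain Neumann matrices.

## 4. Conclusions

For a symmetric positive definite matrix with a semidefinite splitting $A=A^*+C$ and $\mathcal N(A^*)=\operatorname{span}\{Z\}$, deflation subtracts a Bessel sum for $C$ from $A$. The subtracted term lies between $0$ and $C$, so $PA$ lies between $A^*$ and $A$. The eigenvalue and condition number bounds of Frank and Vuik, including the preconditioned ones, then follow by monotonicity.
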